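# A short proof, and a correction, of the uniform rate for kernel conditional quantiles under left truncation with functional regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a left-truncated response and $X$ a covariate in a normed space. Helal and Ould Saïd stated an almost sure uniform rate for the kernel estimators of the conditional distribution function and the conditional quantile. We show that the statement is false as printed, because the kernel may jump at the edge of its support. We then give a short proof of the same rate with one additional term, under conditions which their argument also relies on: a polynomial covering of the index set, a uniform lower bound on small-ball probabilities, and a continuous truncation law. For quantiles, the additional term must tend to zero and the conditional density must be uniformly bounded below near the quantile. This term vanishes for Lipschitz kernels and for finite index sets, and its order is attained in our counterexample. The only inequality we import is Bernstein's.

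**Keywords:** almost sure convergence, Bernstein inequality, functional data, Lynden-Bell estimator, truncation.

**Mathematics Subject Classification:** 62G05, 62G20.

## 1. INTRODUCTION

Let $(X,Y)$ take values in $\mathcal S\times\mathbb R$, where $(\mathcal S,\|\cdot\|)$ is a normed space, and let $T$ be an independent real random variable. The triple $(X,Y,T)$ is recorded only when $Y\ge T$. We wish to estimate the conditional distribution function (d.f.) of $Y$ given $X=x$, and its quantiles, uniformly for $x$ in a compact set $\Xi$.

For complete data, uniform rates are given in [8] for real covariates. Functional covariates are treated in [6], and uniformly in [5], under entropy conditions and a regularity condition on the small-ball function. For truncated responses and finite-dimensional covariates we refer to [10, 12, 13]. Helal and Ould Saïd [9] combined truncation with functional covariates. Later work in their setting concerns the conditional mode [1] and additional censoring [3].

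The proof in [9], like that in [13], compares the estimator with pseudo-estimators and treats numerator and denominator separately. It takes eight lemmas. It also quotes a rate for the Lynden-Bell estimator from [16], a rate for the estimated truncation probability from [7], and two lemmas from [5, 6].

Our proof has two lemmas and quotes none of these results. The first lemma is Bernstein's inequality made uniform over intervals. The second, a consequence of the first, controls the Lynden-Bell weights. Three observations keep the argument short.

- The estimator is a ratio, so the weights can be rescaled to lie in $[0,1]$. The truncation probability disappears.
- No uniform $n^{-1/2}$ rate is needed for the weights. An error of order $(\log n/i)^{1/2}$ at the $i$-th largest response is enough.
- The denominator is the numerator at $y=\infty$, and smoothing in $y$ is an average which can be taken last. A single monotone sum remains to be estimated.

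The main theorem of [9] cannot be proved verbatim. Its proof treats the kernel $K$ as globally Lipschitz, whereas its assumptions force a jump at $1$, and Proposition 5.3 shows that the stated rate can fail. Theorem 4.1 is the corrected statement. It contains an explicit term $\sigma_n$ for the jump and gives the rate of [9] whenever that term is negligible. It is also uniform over all real $y$, and not only over a compact interval.

Several ingredients are borrowed. Combining an exponential inequality with upper and lower approximations is the classical bracketing method; see [4] for bracketing and [8] for uniform rates for conditional d.f.'s. Comparing the logarithm of a product-limit estimator with a cumulative hazard is standard [15, 16]. The probability that the Lynden-Bell product degenerates was shown to tend to zero in [14]; we prove the almost sure version that we need.

Sections 2 and 3 describe the model and the estimators. The results are stated in Section 4 and compared with [9] in Section 5. Section 6 gives cases in which $\sigma_n$ is negligible, and Section 7 contains the proofs.

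## 2. BACKGROUND FOR TRUNCATION MODELS

We write $\mathbb P,\mathbb E$ for probability and expectation before truncation, and $\mathbf P,\mathbf E$ for their versions conditional on $Y\ge T$. The observations $Z_i=(X_i,Y_i,T_i)$, $i\ge1$, are independent copies of $Z=(X,Y,T)$ under $\mathbf P$.

Let $F$ and $G$ be the d.f.'s of $Y$ and $T$ under $\mathbb P$, with left endpoints $a_F$ and $a_G$. Throughout, $G$ is continuous and $a_G<a_F$. Put
$$\theta=G(a_F)>0,\qquad \alpha=\mathbb P(Y\ge T),\qquad w(y)=\frac{\theta}{G(y)}\in[\theta,1]\quad(a_F\le y\le\infty).$$

Since $T$ is independent of $(X,Y)$ under $\mathbb P$, every bounded measurable $u$ satisfies
$$\mathbf E[w(Y)u(X,Y)]=\frac{\theta}{\alpha}\,\mathbb E[u(X,Y)].\tag{2.1}$$
For the same reason, the function $C(t)=\mathbf P(T\le t\le Y)$ satisfies
$$C(t)=\alpha^{-1}G(t)\,\mathbb P(Y\ge t)\ge\theta\,\mathbf P(Y\ge y)\qquad(a_F\le t\le y).\tag{2.2}$$
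On $(a_F,\infty)$ the law of $T$ under $\mathbf P$ is $\alpha^{-1}\mathbb P(Y\ge t)\,dG(t)=C(t)\,dG(t)/G(t)$. Hence $C(T)>0$ a.s. on $\{T>a_F\}$, and
$$\mathbf E\left[\frac{\mathbf 1_{\{a_F<T\le y\}}}{C(T)}\right]\le\int_{a_F}^y\frac{dG}{G}=-\log w(y)\le\log\frac1\theta.\tag{2.3}$$
The first inequality is an equality when $C(y)>0$.

With $R_n(t)=\#\{i\le n:T_i\le t\le Y_i\}$, the Lynden-Bell estimator [11] of $G$ is
$$G_n(y)=\prod_{j\le n:\ T_j>y}\Big(1-\frac1{R_n(T_j)}\Big).$$

## 3. DISTRIBUTION FUNCTION AND QUANTILE ESTIMATORS

Let $K$ be a kernel, $H$ a d.f., and $h_K,h_H$ positive bandwidths depending on $n$. Write $K_x(X)=K(\|X-x\|/h_K)$. The estimator of $F(y|x)=\mathbb P(Y\le y\mid X=x)$ considered in [9] is
$$F_n(y|x)=\frac{\sum_{i=1}^nG_n(Y_i)^{-1}K_x(X_i)\,H\big((y-Y_i)/h_H\big)}{\sum_{i=1}^nG_n(Y_i)^{-1}K_x(X_i)}.\tag{3.1}$$
Terms with $G_n(Y_i)=0$ are omitted, and $0/0=0$. For $p\in(0,1)$, the conditional quantile and its estimator are
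$$\zeta_p(x)=\inf\{y:F(y|x)\ge p\},\qquad \zeta_{p,n}(x)=\inf\{y:F_n(y|x)\ge p\}.$$

## 4. ASSUMPTIONS AND MAIN RESULTS

Let $\Xi\subset\mathcal S$ be compact and let $\phi$ be a positive function. Set
$$F_x(u)=\mathbf P(\|X-x\|\le u),\qquad \varepsilon_n=\Big(\frac{\log n}{n\phi(h_K)}\Big)^{1/2}.$$
The letter $c$ stands for positive constants. Conditions involving $n$ are required only for large $n$.

**(H1)** $\mathbf E[K_x(X)]\ge c\,\phi(h_K)$ for all $x\in\Xi$.

**(H2)** $K$ is nonnegative, nonincreasing and Lipschitz on $[0,1]$, and vanishes on $(1,\infty)$.

**(H3)** There are $\beta,\gamma,r_0>0$ such that $\int|u|^\gamma dH(u)<\infty$ and
$$|F(y|x)-F(y'|x')|\le c\,(\|x-x'\|^\beta+|y-y'|^\gamma)$$
whenever $x\in\Xi$, $\|x-x'\|\le r_0$ and $y,y'\in\mathbb R$.

**(H4)** $h_K$, $h_H$ and $\varepsilon_n$ tend to zero.

**(H5)** There are a constant $A$, sets $\Xi_n\subset\mathcal S$ of at most $n^A$ points, and radii $0\le r_n\le h_K(\phi(h_K)/n)^{1/2}$ such that each $x\in\Xi$ is at distance at most $r_n$ from $\Xi_n$.

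The effect of the jump of $K$ is measured by
$$\sigma_n=K(1)\max_{z\in\Xi_n}\frac{F_z(h_K+r_n)-F_z(h_K-r_n)}{\phi(h_K)}.$$

**Theorem 4.1.** *Under* (H1)–(H5),
$$\sup_{x\in\Xi}\,\sup_{y\in\mathbb R}|F_n(y|x)-F(y|x)|=O\big(h_K^\beta+h_H^\gamma+\varepsilon_n+\sigma_n\big)\quad a.s.$$

**Theorem 4.2.** *Assume* (H1)–(H5) *and $\sigma_n\to0$. Suppose that for some $\kappa,\tau>0$ and all $x\in\Xi$, the d.f. $F(\cdot|x)$ has a density $f(y|x)\ge\kappa$ on $|y-\zeta_p(x)|\le\tau$. Then*
$$\sup_{x\in\Xi}|\zeta_{p,n}(x)-\zeta_p(x)|=O\big(h_K^\beta+h_H^\gamma+\varepsilon_n+\sigma_n\big)\quad a.s.$$

The rate stated in [9, Theorems 4.1 and 4.2] is $O(h_K^\beta+h_H^\gamma+\varepsilon_n)$.

## 5. DISCUSSION OF THE ASSUMPTIONS

**Remark 5.1.** Besides $0=a_G<a_F$ and the inequality $b_G\le b_F$ between right endpoints, the assumptions listed in [9] are the following.

- (A1) $\phi$ is increasing, and as $h\to0$ the ratio $\phi(uh)/\phi(h)$ converges for $u\in[0,1]$. Moreover $F_x(h)/\phi(h)\to g(x)$, and $F_x(h)/\phi(h)-a_1g(x)\to0$ uniformly on $\Xi$, where $a_1=K(1)-\int_0^1K'(u)\phi(uh)/\phi(h)\,du$.
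- (A2) $K$ has support $[0,1]$ and positive endpoint values, and $K'$ is continuous and lies between two negative constants on $(0,1)$. The integration by parts in [9, Lemma 8.1] takes $K$ to be continuous on $[0,1]$, and so do we.
- (A3) The Hölder bound of (H3) holds locally, $\int|u|^\gamma dH(u)<\infty$, and $H'$ is bounded.
- (A4) (H4) holds, and $nh_K\log^{1/2}n$ and $nh_H\log^{1/2}n$ tend to infinity.

Three further conditions enter [9] outside this list.

1. The proof of its Lemma 8.2 explicitly supposes that $\Xi$ is covered by $c/r_n$ balls of radius $r_n=h_K(\phi(h_K)/n)^{1/2}$.
2. Its Lemma 8.7 needs $\inf_\Xi g>0$.
3. Its formula for $G_n$ is the one for untied data, which corresponds to continuous $G$.

Together these imply (H1)–(H5). Indeed, (H1) follows from $\mathbf E[K_x(X)]\ge K(1)F_x(h_K)$ and (A1). Assumption (H3) follows from (A3) by compactness, and (H5) holds because (A4) gives $r_n\ge n^{-3}$ eventually. Assumptions (H2) and (H4) are immediate. Thus Theorem 4.1 assumes nothing beyond what [9] uses. It does not need $b_G\le b_F$, the limits in (A1), or smoothness of $H$.

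**Remark 5.2.** For quantiles, [9] asks that $f(\cdot|x)$ be positive near $\zeta_p(x)$ for fixed $x$, and the argument given there addresses consistency only. To obtain a uniform rate we use the uniform version of this condition. For finite $\Xi$ and continuous densities the two versions coincide.

The proof of [9, Lemma 8.2] bounds the increments of $K$ by means of $\|K'\|_\infty$, which overlooks the jump at $1$. This step cannot be repaired.

**Proposition 5.3.** *There is a model satisfying all the conditions of Remark 5.1, with $\phi(h)=h$, $\beta=\gamma=1$, $h_K=h_H=n^{-1/3}$ and $F(\cdot|x)$ uniform on $[1,2]$, in which*
$$\sup_{x\in\Xi}\big|F_n(\tfrac32|x)-F(\tfrac32|x)\big|\ge\frac{c}{\log n}\qquad\text{and}\qquad\sup_{x\in\Xi}|\zeta_{1/2,n}(x)-\zeta_{1/2}(x)|\ge n^{-1/4}$$
*with probability tending to one along $n=8^k$. In this model* (H5) *holds with $\sigma_n=O(1/\log n)$.*

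The rate stated in [9] would be $n^{-1/3}\log^{1/2}n$ for both quantities. So $\sigma_n$ cannot be removed from either theorem, and the bound of Theorem 4.1 is attained in this model.

## 6. APPLICATIONS

**Corollary 6.1.** *Assume* (H1)–(H4) *and one of the following:*

(a) *$\Xi$ is finite;*

(b) (H5) *holds and $K(1)=0$;*

(c) *$h_K\ge n^{-2}$, the set $\Xi$ is covered by $O(r^{-d})$ balls of radius $r$ as $r\to0$ for some $d$, and the functions $F_x$, $x\in\Xi$, satisfy a common Hölder condition near $0$.*

*Then the conclusion of Theorem 4.1 holds with the rate $O(h_K^\beta+h_H^\gamma+\varepsilon_n)$. So does that of Theorem 4.2, under its density condition.*

*Proof.* In case (a) take $\Xi_n=\Xi$ and $r_n=0$. Then $\sigma_n=0$, as in case (b). In case (c) take an $r_n$-net $\Xi_n\subset\Xi$ of polynomial size, with $r_n=n^{-B}$. By (H1) and (H4), $1/n\le\phi(h_K)\le c$ eventually. For large $B$, therefore, (H5) holds and $\sigma_n=O(n^{-1/2})=O(\varepsilon_n)$. □

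Case (b) is the case in which the Lipschitz step of [9] is valid, and it includes the quadratic kernel of the simulations there. The covering and Hölder conditions of (c) hold in $\mathbb R^d$ whenever $X$ has a bounded density near $\Xi$.

## 7. AUXILIARY RESULTS AND PROOFS

We write $S_nf=\sum_{i\le n}f(Z_i)$ and $\mathbf Ef=\mathbf E[f(Z)]$. In the proof of Theorem 4.1, every $O(\cdot)$ holds almost surely for all large $n$, uniformly in the other variables and with a nonrandom constant.

*Proof of Theorem 4.1.* Rescale $K$ so that $K(0)=1$. For $y\ge a_F$ define
$$w_n(y)=\prod_{j\le n:\ a_F<T_j\le y}\Big(1-\frac1{R_n(T_j)}\Big)\in[0,1],$$
and for $-\infty<y\le\infty$ define
$$\Psi_n(x,y)=\sum_{i=1}^nK_x(X_i)\,w_n(Y_i)\mathbf 1_{\{Y_i\le y\}}.$$
If $G_n(a_F)>0$, then $w_n(Y_i)=G_n(a_F)/G_n(Y_i)$, and (3.1) gives
$$F_n(y|x)\,\Psi_n(x,\infty)=\int\Psi_n(x,y-h_Hu)\,dH(u).\tag{7.1}$$
We estimate $\Psi_n$ with the help of two lemmas.

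**Lemma 7.1.** *For each $n$, let $\mathcal K_n$ be a nonrandom family of at most $n^{O(1)}$ measurable functions of $Z$ with values in $[0,1]$. Then*
$$S_nf=n\mathbf Ef+O\big(\sqrt{n\mathbf Ef\,\log n}+\log n\big)$$
*uniformly over $f=k\,\mathbf 1_{\{Y\in I,\,T\in J\}}$, where $k\in\mathcal K_n$ and $I,J$ are intervals.*

*Proof of Lemma 7.1.* Bernstein's inequality [2, Theorem 2.10] gives, for a fixed $f$ with values in $[0,1]$ and $u>0$,
$$\mathbf P\big(|S_nf-n\mathbf Ef|>\sqrt{2u\,n\mathbf Ef}+u\big)\le2e^{-u}.$$
Cut the line at the $\mathbf P$-quantiles of $Y$ and of $T$ of orders $j/n$, $0<j<n$. Call the cut points and the remaining open intervals *cells*. An open cell has probability at most $1/n$ for both variables.

Only $n^{O(1)}$ of the functions $f$ have $I$ and $J$ equal to unions of cells. For these, the claim follows from the Borel–Cantelli lemma, with $u$ a large multiple of $\log n$. An arbitrary interval lies between two such intervals (the smaller possibly empty) which differ by at most two open cells. Hence any $f$ satisfies $f^-\le f\le f^+$ for two functions already treated, with $n\mathbf E(f^+-f^-)\le4$. □

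**Lemma 7.2.** *Almost surely, $G_n(a_F)>0$ for all large $n$. Moreover, uniformly over $k_1,\dots,k_n\in[0,1]$,*
$$\sum_{i=1}^nk_i\,|w_n(Y_i)-w(Y_i)|=O\Big(\big(\log n\sum_{i=1}^nk_i\big)^{1/2}\Big).$$

*Proof of Lemma 7.2.* By (2.3),
$$\sum_{j\ge1}\mathbf P\big(T_j>a_F,\ R_j(T_j)=1\big)=\sum_{j\ge1}\mathbf E\big[\mathbf 1_{\{T>a_F\}}(1-C(T))^{j-1}\big]\le\log\frac1\theta.$$
So, a.s., all but finitely many $j$ with $T_j>a_F$ satisfy $R_n(T_j)\ge R_j(T_j)\ge2$ for every $n\ge j$. For each of the exceptions, $R_n(T_j)\to\infty$ a.s. because $C(T_j)>0$. Thus eventually no factor of $G_n(a_F)$ vanishes.

Now let $y\ge a_F$ be such that $N=\#\{i\le n:Y_i\ge y\}\ge1$, and put $\delta=(\log n/N)^{1/2}$. We claim that
$$w_n(y)=w(y)+O(\delta).\tag{7.2}$$
As both weights lie in $[0,1]$, we may suppose that $\delta$ is below a small fixed constant. Lemma 7.1 gives $N\le2n\mathbf P(Y\ge y)+O(\delta^2N)$, so $n\mathbf P(Y\ge y)\ge N/3$. By (2.2),
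$$nC(t)\ge s:=\theta N/3\qquad(a_F\le t\le y).$$
For these $t$, Lemma 7.1 gives $R_n(t)=nC(t)(1+O(\delta))$. In particular $1/R_n(t)=O(\delta^2)$. Taking logarithms in the product, we get
$$-\log w_n(y)=(1+O(\delta))\,\frac{S_nf}{s},\qquad f=\frac{s}{nC(T)}\,\mathbf 1_{\{a_F<T\le y\}}.$$
Lemma 7.1 applies to $f$, with $k=\min\{1,s/(nC(T))\}$, since $s$ has only $n$ possible values. By (2.3), $n\mathbf Ef=-s\log w(y)=O(s)$, whence $S_nf/s=-\log w(y)+O(\delta)$. Therefore $\log w_n(y)=\log w(y)+O(\delta)$, which gives (7.2).

Finally, relabel the sample so that $Y_1\ge\dots\ge Y_n$. Then (7.2) bounds the $i$-th error by $O((\log n/i)^{1/2})$. If $q=\sum_ik_i>0$, then
$$\sum_i\frac{k_i}{\sqrt i}\le\sum_{i\le q}\frac1{\sqrt i}+\frac1{\sqrt q}\sum_{i>q}k_i\le3\sqrt q.\qquad\square$$

We return to Theorem 4.1. Since $|F_n-F|\le1$, only those $n$ with $\sigma_n\le1$ need attention. Let $x\in\Xi$, and put
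$$\eta=\varepsilon_n+\sigma_n,\qquad m=n\mathbf E[K_x(X)w(Y)].$$
By (H1) and $w\ge\theta$, we have $n\phi(h_K)=O(m)$, and so $\log n=O(m\varepsilon_n^2)$.

Choose $z\in\Xi_n$ with $\|x-z\|\le r_n$, extend $K$ by $1$ on the negative half-line, and set
$$k_z^\pm=K\Big(\frac{\|X-z\|\mp r_n}{h_K}\Big)\,w(Y).$$
Monotonicity of $K$ gives $k_z^-\le K_x(X)w(Y)\le k_z^+$. Since $K-K(1)\mathbf 1_{(-\infty,1]}$ is Lipschitz on $\mathbb R$, (H5) gives
$$n\mathbf E(k_z^+-k_z^-)\le c\,\frac{nr_n}{h_K}+n\phi(h_K)\sigma_n=O(m\eta).$$
In particular $n\mathbf Ek_z^\pm=O(m)$. Applying Lemma 7.1 to the family $\{k_z^\pm:z\in\Xi_n\}$, we obtain for $y\le\infty$
$$\sum_{i=1}^nK_x(X_i)w(Y_i)\mathbf 1_{\{Y_i\le y\}}=n\mathbf E\big[K_x(X)w(Y)\mathbf 1_{\{Y\le y\}}\big]+O(m\eta).\tag{7.3}$$

The case $y=\infty$ shows that $\sum_iK_x(X_i)=O(m)$. By Lemma 7.2, replacing $w$ by $w_n$ on the left of (7.3) therefore costs $O(\sqrt{m\log n})=O(m\eta)$. By (2.1) and (H3), the main term on the right equals
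$$\frac{n\theta}{\alpha}\,\mathbb E[K_x(X)F(y|X)]=m\big(F(y|x)+O(h_K^\beta)\big).$$
Consequently
$$\Psi_n(x,y)/m=F(y|x)+O(h_K^\beta+\eta)\qquad(-\infty<y\le\infty).$$
Insert this on both sides of (7.1) and use (H3) once more:
$$F_n(y|x)\big(1+O(h_K^\beta+\eta)\big)=F(y|x)+O(h_K^\beta+h_H^\gamma+\eta).$$
As $0\le F_n\le1$, the theorem follows. □

*Proof of Theorem 4.2.* Let $\Delta_n$ be the supremum in Theorem 4.1, so that a.s. $\Delta_n<\kappa\tau$ eventually. By continuity, $F(\zeta_p(x)|x)=p$. For $\Delta_n/\kappa<t\le\tau$ and $x\in\Xi$,
$$F_n(\zeta_p(x)-t\,|x)\le p-\kappa t+\Delta_n<p<p+\kappa t-\Delta_n\le F_n(\zeta_p(x)+t\,|x).$$
Hence $|\zeta_{p,n}(x)-\zeta_p(x)|\le\Delta_n/\kappa$. □

It remains to construct the counterexample, which is not used in the proofs above.

*Proof of Proposition 5.3.* Let $\mathcal S$ be the space of null sequences with the supremum norm and unit vectors $e_0,e_1,\dots$. Put
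$$\psi_j(t)=\frac{\sin(2^j\pi t)}{2^j\pi},\qquad\Gamma(t)=te_0+\sum_{j\ge1}\psi_j(t)e_j,\qquad\Xi=\Gamma([0,1]).$$
Then $\|\Gamma(t)-\Gamma(t')\|=|t-t'|$, so $\Xi$ is covered by $O(1/r)$ balls of radius $r$.

With probability $1-\log2$, let $X=\Gamma(U)$ with $U$ uniform on $[-2,2]$. For each $k\ge1$, with probability $2^{-k}/k$, let $X=2^{-k}e_J$ with $J$ uniform on the integers in $(8^{3k},2\cdot8^{3k}]$. In the latter case we say that $X$ has *type* $k$.

A point of type $k$ is at distance at least $2^{-k-1}$ from $\Xi$. The typed points therefore contribute $O(h/\log(1/h))$ to $F_x(h)$, and uniformly on $\Xi$,
$$F_x(h)=\tfrac12(1-\log2)\,h+O\big(h/\log(1/h)\big).\tag{7.4}$$

Let $Y$ and $T$ be uniform on $[1,2]$ and $[0,\frac12]$, with $X,Y,T$ independent. Nothing is truncated, and $G_n(Y_i)=1$. Take $K(u)=(4-2u)/3$ on $[0,1]$, for which $a_1=1$, and any $H$ with a continuous density supported in $[-1,1]$. All the conditions of Remark 5.1 hold. With $r_n=1/n$ and $\Xi_n\subset\Xi$, (7.4) gives $\sigma_n=O(1/\log n)$.

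Let $n=8^k$, so that both bandwidths equal $h=2^{-k}$. Put $\rho=2^{-n^3}$ and
$$v_i=H\Big(\frac{3/2-Y_i}{h}\Big)-\frac12,\qquad D(x)=\sum_iK_x(X_i)v_i=\Big(F_n(\tfrac32|x)-\frac12\Big)\sum_iK_x(X_i).$$
Note that $|v_i|=1/2$ unless $|Y_i-3/2|<h$. The following events have probability tending to one, the first two by a union bound and the last two by Chebyshev's inequality:

1. the observations of type $k$ have distinct indices $J_i$;
2. no other observation has norm within $\rho$ of $h$;
3. the sum of $|v_i|$ over the observations of type $k$ is at least $nh/(4k)$;
4. at most $nh$ observations have norm at most $2h$.

Suppose that all four occur. For nondyadic $t$, the sign of $\psi_j(t)$ is determined by the $j$-th binary digit of $t$. Since the $J_i$ are distinct and exceed $n^3$, we can choose $t_+,t_-\in(0,\rho)$ such that $\pm\psi_{J_i}(t_\pm)$ has the sign of $v_i$ for every observation of type $k$ with $v_i\neq0$. Let $x_\pm=\Gamma(t_\pm)$.

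Such an observation is at distance $h-\psi_{J_i}(t_\pm)$ from $x_\pm$. Its kernel weight at $x_\pm$ is therefore at least $2/3$ if $\pm v_i>0$, and zero otherwise. By event 2, the two weights of an observation not of type $k$ differ by at most $\rho/h$. Thus
$$D(x_+)-D(x_-)\ge\frac{nh}{6k}-\frac{n\rho}{h}.$$
For large $k$, some $x\in\{x_+,x_-\}$ has $|D(x)|\ge nh/(13k)$. Event 4 gives $\sum_iK_x(X_i)\le4nh/3$, and the first assertion follows.

Suppose now that $|\zeta_{1/2,n}(x)-3/2|<n^{-1/4}$ at this point $x$. Since $F_n(\zeta_{1/2,n}(x)|x)=1/2$, we have
$$|D(x)|\le\tfrac43\,\#\{i:\|X_i\|\le2h,\ |Y_i-\tfrac32|\le2n^{-1/4}\}.$$
The count has mean $O(nh\,n^{-1/4})=o(nh/k)$. By Markov's inequality, this bound is compatible with $|D(x)|\ge nh/(13k)$ only on an event of probability tending to zero. The second assertion follows. □
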